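# Unless P = NP, a Compact Dual Decomposition Reaches the LP Bound Only If a Submodular Relaxation Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the standard LP bound for MAP-inference can be obtained from a Lagrangian dual whose dimension does not grow with the number of cliques. Fix a finite family of potentials of any orders. We consider decompositions that are chosen from the hypergraph alone, use finitely many finite-valued local functions, and have $|\mathcal V|^{1+o(1)}$ multipliers on every hypergraph with node set $\mathcal V$. Their subproblems may be solved by any polynomial-time algorithm. Assuming P ≠ NP, we prove that if such a decomposition attains the LP bound, then so does one with a single submodular subproblem. The potentials for which this happens are described by two decidable conditions on their convex envelopes. For pairwise metric potentials we also find the best achievable approximation factor, and show that a min-cut oracle comes arbitrarily close to it.

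**Key words:** Markov random fields, MAP-inference, dual decomposition, submodular relaxation, high-order potentials, valued constraint satisfaction

## 1 Introduction

A Markov random field (MRF) describes many dependent variables through an energy that is a sum of local potentials. Minimizing this energy, or MAP-inference, is NP-hard in general. The usual way to certify a solution is the LP-relaxation over the local polytope, which for large models is solved in the dual. Each iteration calls an oracle that minimizes one or several easier energies.

In graph-based decompositions [1, 2] the subproblems are easy because they are small or acyclic. Clique-wise decomposition (CWD) attains the LP bound for all potentials, but it needs separate multipliers for every clique. Its dimension therefore grows with the density of the model.

Submodular relaxation (SMR) [3–5] takes another route. It encodes the labels by binary variables, extends the energy to a submodular function, and dualizes only constraints at the nodes. Osokin and Vetrov [3] showed that it attains the LP bound for permuted $\mathcal P^n$ Potts potentials. Pansari et al. [6] studied submodular extensions that match LP-relaxations of Potts and hierarchical Potts models. In general a given submodular relaxation can be weaker than the LP [3, 7].

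One may hope to close this gap with a better oracle. Bisubmodular relaxations can be stronger than submodular ones [8], and some tractable functions have no submodular representation in their natural encodings [9]. Thapper and Živný [10] characterized all tractable finite-valued classes, and these go well beyond ordinary submodularity. Submodularity is known to be the only option for an oracle that accepts every unary term [11, 12]. A Lagrangian oracle, however, has to accept only the unary terms produced by its multipliers. One could also combine several oracles with a decomposition of the hypergraph.

We show that, unless P = NP, none of these options helps to attain the LP bound with an almost linear number of multipliers. For a fixed finite family of potentials there are two cases (theorem 1):

- One submodular subproblem with a constant number of multipliers per node attains the LP bound.
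- No decomposition with polynomial-time oracles and $|\mathcal V|^{1+o(1)}$ multipliers attains it on all hypergraphs.

Decompositions are understood as in section 2. In particular, they do not depend on the weights, and they use finitely many finite-valued local functions.

Under the same assumptions we obtain a converse to the theorem of [3]. If the encouraged patterns pairwise differ in at least three nodes, then permuted $\mathcal P^n$ Potts is the only case in which a dual of this size can be tight. For metric potentials we also settle the approximate question: the best factor is the $\ell_1$-distortion of the earth mover's distance.

Section 2 defines the class of decompositions. Section 3 proves the dichotomy, section 4 applies it to pattern-based and metric potentials, and section 5 concludes. Two auxiliary lemmas are proved in the appendix.

## 2 Compact decompositions

Fix labels $\mathcal K=\{1,\dots,K\}$, $K\ge2$, and a finite set $\Gamma$ of potentials $\phi:\mathcal K^L\to\mathbb Q$. The order $L\ge2$ may depend on $\phi$. In a hypergraph $\mathcal G=(\mathcal V,\mathcal C)$ every hyperedge $c$ is a tuple of distinct nodes tagged with a potential $\phi_c\in\Gamma$. An energy on $\mathcal G$ is

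$$E(X)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{c\in\mathcal C}w_c\,\phi_c(\boldsymbol x_c),\qquad w_c\ge0, \tag{1}$$

with arbitrary unary potentials $\theta_i$.

Write $\Delta(A)$ for the set of distributions on $A$, and $\Delta=\Delta(\mathcal K)$. The convex envelope of $\phi$ is the function on $\Delta^L$ given by

$$\hat\phi(\mu)=\min\{\mathbb E_p\phi:\ p\in\Delta(\mathcal K^L)\text{ has marginals }\mu_1,\dots,\mu_L\}. \tag{2}$$

The LP bound is

$$\mathrm{LP}(E)=\min_{\mu\in\Delta^{\mathcal V}}\ \sum_i\langle\theta_i,\mu_i\rangle+\sum_c w_c\,\hat\phi_c(\mu_c).$$

**Definition 1.** *A lift consists of a finite set of states $\mathcal Y$, an encoding $e:\mathcal K\to\mathcal Y$, a nonempty finite set $U$ of functions $\mathcal Y\to\mathbb Q$, and a function $F_\phi:\mathcal Y^L\to\mathbb Q$ for each $\phi\in\Gamma$.*

**Definition 2.** *A scheme is a finite list of lifts together with a polynomial-time algorithm that maps a hypergraph to a list of subproblems. Subproblem $s$ has a node set $\mathcal V_s$, a lift $(\mathcal Y_s,e_s,U_s,F_s)$ from the list, and rational shares $\rho_{cs}\ge0$ that vanish unless $c$ lies in $\mathcal V_s$. For all $c$ and $\boldsymbol x_c$ we require*

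$$\sum_s\rho_{cs}F_{s,\phi_c}(e_s(\boldsymbol x_c))\le\phi_c(\boldsymbol x_c).$$

For multipliers $\Lambda=(\lambda_{isu})\ge0$ put $v_{is}=\sum_{u\in U_s}\lambda_{isu}u$. The dual function of the scheme is

$$\begin{aligned}D(\Lambda)={}&\sum_s\ \min_{y\in\mathcal Y_s^{\mathcal V_s}}\Big(\sum_c w_c\rho_{cs}F_{s,\phi_c}(y_c)+\sum_{i\in\mathcal V_s}v_{is}(y_i)\Big)\\&+\sum_i\min_{k\in\mathcal K}\Big(\theta_i(k)-\sum_{s:\,i\in\mathcal V_s}v_{is}(e_s(k))\Big).\end{aligned} \tag{3}$$

Substituting any labeling shows that $D(\Lambda)\le\min E$. A multiplier of free sign is obtained by putting both $u$ and $-u$ into $U$.

Decompositions into cliques, chains or trees use the lift with $\mathcal Y=\mathcal K$ and $F_\phi=\phi$. SMR uses one subproblem with $\mathcal Y=\{0,1\}^K$, and its dual is (3) with $v_i(y)=\sum_k(\theta_i(k)+\lambda_i)y_k$. Auxiliary variables private to a clique are also covered, since they can be minimized out of $F_\phi$.

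We use the following terms for a scheme.

- It is *compact* if it has at most $|\mathcal V|^{1+o(1)}$ multipliers, uniformly over all hypergraphs.
- It is *tractable* if every inner minimum in (3) can be computed in time polynomial in the size of $\mathcal G$ and of the rational data $w,\Lambda$.
- It has *factor* $\alpha\ge1$ if $\max_\Lambda D(\Lambda)\ge\mathrm{LP}(E_\alpha)$ for every energy, where $E_\alpha$ is (1) with all $w_c$ divided by $\alpha$.
- It *attains the LP bound* if it has factor 1.

## 3 Theoretical properties

### 3.1 General case

At a point in the relative interior of $\Delta^L$, the subdifferential of $\hat\phi$ is a polytope. Its elements are $L$-tuples of functions on $\mathcal K$, each taken modulo constants. We say that the polytope *involves* node $l$ if the $l$-th component is not the same for all its elements.

**Definition 3.** *A potential is tame if these subdifferentials satisfy two conditions:*

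*(T1) every one-dimensional subdifferential involves at most two nodes;*

*(T2) every two-dimensional subdifferential that involves at most two nodes is centrally symmetric.*

There are finitely many subdifferentials and they can be computed from $\phi$, so tameness is decidable.

**Theorem 1.** *(a) If all potentials in $\Gamma$ are tame, then there is a scheme with $\max D=\mathrm{LP}(E)$ for every energy. It has one subproblem and $2^K-2$ multipliers of free sign per node. Its oracle minimizes a submodular function, and is a min-cut computation if all potentials are pairwise.*

*(b) Assume P ≠ NP. If some compact tractable scheme attains the LP bound, then all potentials in $\Gamma$ are tame.*

Part (b) is proved in three steps. Section 3.2 finds a clique that is handled only by lifts which are tractable on arbitrary $L$-partite hypergraphs. Section 3.3 shows that such lifts behave locally like Lovász extensions. Section 3.4 deduces (T1) and (T2). Part (a) is proved in section 3.5.

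### 3.2 Reduction to one clique

Fix a potential $\phi$ of order $L$ and a lift, and write $F=F_\phi$. On the domain $\mathcal Y^L$ consider the function

$$F^*(y^1,\dots,y^L)=F(y^1_1,\dots,y^L_L)$$

and the set $U^*$ of unary functions $y\mapsto u(y_l)$, where $u\in U$ and $1\le l\le L$. An *instance* is a nonnegative rational combination of these functions applied to variables, with repetitions allowed. Splitting each variable into its $L$ coordinates turns an instance into an oracle problem on an $L$-partite hypergraph.

Let $\mathcal Y_0\subseteq\mathcal Y^L$ be a minimal set such that every instance has an optimal assignment with values in $\mathcal Y_0$. Unless stated otherwise, assignments take values in $\mathcal Y_0$. By minimality, for each $a\in\mathcal Y_0$ there is an instance all of whose optima use $a$. In the terminology of [10], the restriction to $\mathcal Y_0$ is a *core*.

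We need a standard gadget [10, 13]. Among the instances with variable set $\mathcal Y_0$ for which the identity assignment is optimal, let $I_0$ have the fewest optima. Denote its set of optima by $\Pi$. If the identity is optimal for another instance $I$, then considering $I_0+I$ shows that all of $\Pi$ is optimal for $I$.

Take an instance whose optima all use $a$, and merge the variables that have equal values in one optimum. This gives such an $I$, so every $\pi\in\Pi$ uses $a$. Hence $\Pi$ consists of bijections. Fixing each variable $b\ne a$ of $I_0$ to the value $b$ therefore gives a function $u_a$ whose only minimizer is $a$.

We use the dichotomy of Thapper and Živný in the following form.

**Fact** ([10], theorems 4 and 5, lemmas 1 and 6 of the arXiv version). *For a core, at least one of the following holds.*

*(H) There are states $a\ne b$ and functions $u,g$ with $\operatorname{Arg\,min}u=\{a,b\}$ and $g(a,b)=g(b,a)<g(a,a)=g(b,b)$. Both are obtained from instances by fixing some variables and minimizing over others.*

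*(E) All instances can be solved in polynomial time. Moreover, there is a distribution $\omega$ on binary operations $f$ with $f(a,b)=f(b,a)$ and $f(a,a)=a$ such that each given function $G$ satisfies*

$$\mathbb E_{f\sim\omega}\,G(f(y,y'))\le\tfrac12\big(G(y)+G(y')\big)\quad\text{for all }y,y'. \tag{4}$$

*Here $f$ acts coordinate-wise.*

Call the lift *hard* for $\phi$ if (H) holds, and *easy* otherwise. The next two lemmas are proved in the appendix.

**Lemma 1.** *For a hard lift, Max-Cut on graphs of degree at most three reduces in polynomial time to instances of bounded degree.*

**Lemma 2.** *For all $L$ and $B$ there is $\delta>0$ with the following property for large $N$. Let an $L$-partite hypergraph have $N$ nodes per part and at least $N^{L-\delta}$ hyperedges. Then it contains a part-respecting copy of every $L$-partite hypergraph with degree at most $B$ and at most $\sqrt N$ nodes per part. The copy can be found in polynomial time.*

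For $\nu\in\Delta(\mathcal Y)$ and $\mu\in\Delta$, write $\nu\preceq\mu$ if $\langle u,\nu\rangle\le\langle u\circ e,\mu\rangle$ for all $u\in U$.

**Proposition 1.** *Assume P ≠ NP, and let a compact tractable scheme have factor $\alpha$. Then each $\phi\in\Gamma$ has an easy lift such that $F(e(\boldsymbol x))\le\phi(\boldsymbol x)$ for all $\boldsymbol x$, and*

$$\mathbb E_pF\ge\hat\phi(\mu)/\alpha\quad\text{whenever the marginals of }p\text{ satisfy }p_l\preceq\mu_l\text{ for all }l. \tag{5}$$

*Proof.* Run the scheme on the complete $L$-partite hypergraph with $N$ nodes per part, with all hyperedges tagged by $\phi$. We claim that for some $N$ there is a hyperedge with zero share in every subproblem whose lift is hard.

Suppose not. Take $\delta$ from lemma 2 for the largest degree bound that lemma 1 gives for the hard lifts of the scheme. Let $m_s\le|\mathcal V_s|^L$ be the number of hyperedges with positive share in $s$. The subproblems with $m_s<N^{L-\delta}$ together contain at most

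$$\sum_s|\mathcal V_s|\,N^{(L-\delta)(1-1/L)}\le N^{L-\delta/2+o(1)}<N^L$$

hyperedges when $N$ is large. So for every large $N$, some subproblem $s$ with a hard lift has $m_s\ge N^{L-\delta}$.

Given a Max-Cut problem of degree at most three, choose a polynomially large $N$ and find this subproblem. Embed the instance from lemma 1 into it using lemma 2, treating isolated nodes separately. Realize the instance by the choice of weights and multipliers, and set all the remaining ones to zero. The oracle now solves an NP-hard problem [14] in polynomial time. This proves the claim.

Let $c$ be a hyperedge as in the claim. Take the product of the lifts of all subproblems with $\rho_{cs}>0$. Its function is $F=\sum_s\rho_{cs}F_{s,\phi}$, and its unary functions are those of the factors. Then $F\circ e\le\phi$. An instance for this lift splits into independent instances for easy lifts, so it is solvable in polynomial time. By lemma 1 the product lift is easy.

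To prove (5), set $w_c=1$ and let all other weights and all unary potentials outside $c$ be zero. Choose $\theta$ on $c$ so that $\mu$ minimizes $\hat\phi/\alpha+\langle\theta,\cdot\rangle$. Bound each minimum in (3) by an expectation, as follows:

- Outside $c$, use label 1 and its encodings.
- On $c$, draw the states of the subproblems with $\rho_{cs}>0$ from $p$.
- In all other terms on $c$, use labels drawn from $\mu$, or their encodings.

Since $p_l\preceq\mu_l$, the multiplier terms have a nonpositive sum. Thus

$$\hat\phi(\mu)/\alpha+\langle\theta,\mu\rangle=\mathrm{LP}(E_\alpha)\le\max D\le\mathbb E_pF+\langle\theta,\mu\rangle.\qquad\square$$

### 3.3 Local form of an easy lift

Fix a lift as in proposition 1. Both of its inequalities remain true for $F^*$, $U^*$ and the encoding $k\mapsto(e(k),\dots,e(k))$. We pass to these and drop the stars. Then $F$ and all $u\in U$ satisfy (4) on $\mathcal Y_0$.

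A set $\sigma\subseteq\mathcal Y_0$ is *closed* if every operation in the support of $\omega$ maps $\sigma\times\sigma$ into $\sigma$. A function on a product of closed sets is *improved* if it satisfies (4). This property is preserved by nonnegative combinations, by fixing arguments, and by minimizing over arguments.

A closed set $\sigma$ is a *flat* if every improved function of one variable on $\sigma$ satisfies (4) with equality. These functions then form a linear space $W(\sigma)$.

Call a map $\psi:\Delta\to\Delta(\mathcal Y_0)$ *admissible* if, for all arguments,

$$\psi(\mu_l)\preceq\mu_l\quad\text{and}\quad\hat F(\psi(\mu_1),\dots,\psi(\mu_L))\le\hat\phi(\mu_1,\dots,\mu_L). \tag{6}$$

Here $\hat F$ is defined as in (2). The next proof iterates $\omega$ until it becomes recurrent. Related arguments with finite Markov chains appear in [10].

**Lemma 3.** *There is an admissible map all of whose values are supported in flats.*

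*Proof.* There is a random map $r:\mathcal K\to\mathcal Y_0$ with $\mathbb E F(r(\boldsymbol x))\le F(e(\boldsymbol x))$ and $\mathbb E u(r(k))\le u(e(k))$ for all $\boldsymbol x$, $k$ and $u\in U$. Otherwise Farkas' lemma gives an instance with variable set $\mathcal K$ on which $e$ is strictly better than every assignment into $\mathcal Y_0$. Mapping $\mu_l$ to the law of $r(k)$, where $k\sim\mu_l$, gives an admissible map.

For $\nu\in\Delta(\mathcal Y_0)$ let $\Phi\nu$ be the law of $f(a,b)$, where $f\sim\omega$ and $a,b\sim\nu$ are independent. Applying (4) to two independent samples from an optimal joint distribution shows that $\Phi\circ\psi$ is admissible whenever $\psi$ is.

The admissible maps form a nonempty compact set in the topology of pointwise convergence, and $\Phi$ acts on it continuously. By Zorn's lemma it has a minimal nonempty compact invariant subset. Choose $\psi$ in this subset. By minimality, $\psi$ lies in the closure of $\{\Phi^n\psi:n\ge m\}$ for every $m$.

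Let $\nu$ be a value of $\psi$. Since $f(a,a)=a$, the supports of $\Phi^n\nu$ increase, and they stabilize at a closed set $\sigma$. If $u$ is improved on $\sigma$, then the sequence $\langle u,\Phi^n\nu\rangle$ is non-increasing and has its first term as a limit point. It is therefore constant. Taking $n$ for which the support equals $\sigma$ gives equality in (4) for every pair of states. So $\sigma$ is a flat. $\square$

For flats $\sigma_1,\dots,\sigma_L$ and $\nu_l\in\Delta(\sigma_l)$ define the convex function

$$\tilde F(\nu)=\min\Big\{\mathbb E_pF:\ p\in\Delta\Big(\prod_l\sigma_l\Big),\ \ \langle u,p_l\rangle=\langle u,\nu_l\rangle\ \ \forall l,\ u\in W(\sigma_l)\Big\}. \tag{7}$$

**Lemma 4.** *The function $\tilde F$ is a linear combination of functions $\min_{l\in J}\langle u_l,\nu_l\rangle$, where $\emptyset\ne J\subseteq\{1,\dots,L\}$ and $u_l\in W(\sigma_l)$.*

*Proof. Step 1: edges.* Embed a flat $\sigma$ into a vector space using a basis of $W(\sigma)$ as coordinates. The functions $u_a$ are improved, so they belong to $W(\sigma)$. Hence the states are distinct vertices of a polytope. Recall that the edge graph of a polytope is connected.

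For an edge $\{a,b\}$ the mean of $f(a,b)$ is its midpoint. So $f(a,b)$ equals each of $a$ and $b$ with probability $1/2$. Fix $f_0$ in the support of $\omega$, and call the event $\{f:f(a,b)=f_0(a,b)\}$ the *color* of the edge.

For a color $\varepsilon$, an *$\varepsilon$-indicator* on a flat is a $\{0,1\}$-valued function $z$ such that, for all $a,b$,

$$z(f(a,b))=\begin{cases}\min(z(a),z(b)),&f\in\varepsilon,\\ \max(z(a),z(b)),&f\notin\varepsilon.\end{cases}$$

Let $W^\varepsilon(\sigma)\subseteq W(\sigma)$ be the span of these functions. An $\varepsilon$-indicator can change only along edges of color $\varepsilon$. By connectivity, the spaces $W^\varepsilon(\sigma)$ are linearly independent modulo constants.

*Step 2: differences of $F$.* Fix all arguments of $F$ except the $i$-th and the $j$-th, and call the result $M$. Let $\{a',b'\}$ be an edge of $\sigma_j$ with color $\varepsilon$ and $f_0(a',b')=b'$. We show that $g=M(\cdot,b')-M(\cdot,a')$ lies in $W^\varepsilon(\sigma_i)$.

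For each real $t$, the functions $M(\cdot,a')$ and $\min(M(\cdot,a')+t,\ M(\cdot,b'))$ are improved. The second one arises by minimizing an improved function over the closed set $\{a',b'\}$. Their difference $\min(t,g)$ therefore belongs to $W(\sigma_i)$. Taking linear combinations shows that every function of $g$ does too. Thus $g(f(a,b))$ is uniformly distributed on $\{g(a),g(b)\}$.

Suppose $g(a)<g(b)$. Apply (4) to $(a,b')$ and $(b,a')$, and subtract the equality for $M(\cdot,a')$. This gives

$$\mathbb E\big(\,[f\in\varepsilon]\;g(f(a,b))\,\big)\le g(a)/2.$$

So $g(f(a,b))$ equals $g(a)$ on $\varepsilon$ and $g(b)$ outside $\varepsilon$. All functions $[g\ge t]$ are therefore $\varepsilon$-indicators, and $g\in W^\varepsilon(\sigma_i)$.

*Step 3: expansion of $F$.* Choose a basis of each $W(\sigma_l)$ that contains 1 and, for every color, indicators forming a basis of $W^\varepsilon(\sigma_l)$ modulo constants. As a function of its $l$-th argument, $F$ lies in $W(\sigma_l)$. So it expands uniquely into products with one basis function per argument. We claim that in any product with at least two nonconstant factors, these factors are indicators of one color.

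Write $F=\sum_z z(y_i)F_z$, where $z$ runs over the basis at $i$, and let $z\ne1$. By step 2, $F_z$ is constant along an edge of $\sigma_j$ unless $z$ is a basis indicator of the color of that edge. So if $F_z$ is nonconstant, then $z$ is a basis indicator, say of color $\varepsilon$. By symmetry, all nonconstant basis functions at $j$ that occur in $F_z$ are indicators too.

For $\varepsilon'\ne\varepsilon$, consider the part of $F_z$ containing the $\varepsilon'$-indicators at $j$. It is constant along edges of other colors. It is also constant along edges of color $\varepsilon'$, because $F_z$ and all its other parts are. This part must then vanish, which proves the claim.

*Step 4: an optimal coupling.* Consider all products $z(y_i)z'(y_j)$ of two basis indicators of the same color with $i\ne j$. Among the minimizers in (7), choose $p$ that maximizes the sum of their expectations.

The law of $f(y,y')$, where $y,y'\sim p$ are independent, is again a minimizer. Passing to it does not decrease the expectation of any of these products. It strictly increases one of them if the pair $(z,z')$ takes both values $(0,1)$ and $(1,0)$ under $p$. Hence under $p$ the events given by basis indicators of one color at distinct arguments are nested. The expectation of their product is the minimum of their expectations. Step 3 now gives the lemma. $\square$

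**Proposition 2.** *There is an open dense set $O\subseteq\Delta$ with the following property. Let $\mu\in O^L$, and let $T_l\subseteq\Delta$ be simplices, possibly single points, lying sufficiently close to $\mu_l$. Then there is a convex function $h$ on $T=\prod_lT_l$ such that $h\ge\hat\phi/\alpha$ on $T$, $h\le\hat\phi$ at the vertices of $T$, and*

$$h=\sum_r\beta_r\min_{l\in J_r}\xi_{rl}. \tag{8}$$

*Here the sum is finite, $\beta_r\in\mathbb R$, and each $\xi_{rl}$ is an affine function on $T_l$.*

*Proof.* Take $\psi$ from lemma 3. For a flat $\sigma$, let $A_\sigma$ be the closure of the set of points whose image is supported in $\sigma$. These finitely many closed sets cover $\Delta$. So the union $O$ of their interiors is dense.

Assume $T_l\subseteq A_{\sigma_l}$. For each vertex $v$ of $T_l$, choose a limit $\nu_l(v)\in\Delta(\sigma_l)$ of values of $\psi$ at points tending to $v$. By continuity these limits satisfy (6). Extend $\nu_l$ affinely to $T_l$, which preserves the relation $\preceq$.

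Put $h=\tilde F(\nu_1,\dots,\nu_L)$. At the vertices we have $h\le\hat F\le\hat\phi$. The functions in $U$ restrict to elements of $W(\sigma_l)$, so (5) gives $h\ge\hat\phi/\alpha$. Lemma 4 gives (8). $\square$

### 3.4 Necessity of tameness

A *cell* is a maximal region of $\Delta^L$ on which $\hat\phi$ is affine. A *wall* is a common facet of two cells. Every edge of a subdifferential is parallel to the normal of a wall through the same point.

Identify labelings with the vertices of $\Delta^L$. We will use the following observation several times:

(∗) If $\mu$ lies in a cell or a wall, then every optimal distribution in (2) is supported on labelings in that cell or wall.

Indeed, the affine function of a cell is a lower bound on $\phi$ and is tight at $\mu$. So it is tight on the support.

A *bit* is a pair $a=(l,S)$ with $\emptyset\ne S\subsetneq\mathcal K$. Its complement is $\bar a=(l,\mathcal K\setminus S)$, and its value at $\mu$ is $\mu[a]=\mu_l(S)$. For bits $a,b$ at different nodes, let $H_{ab}$ be the hyperplane $\mu[a]=\mu[b]$. The only other pair giving this hyperplane is $\{\bar a,\bar b\}$. Let $\mathcal H$ be the set of all these hyperplanes.

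**Lemma 5.** *Under (T1), every wall lies in a hyperplane of $\mathcal H$.*

*Proof.* The wall has an equation $\langle n_i,\mu_i\rangle=\langle n_j,\mu_j\rangle$ with $n_i$ nonconstant. It contains an interior point of $\Delta^L$. By (∗), every label of $i$ and of $j$ occurs in some labeling in the wall. So $n_i$ and $n_j$ have the same range.

Let $S$ and $S'$ be the sets on which they are maximal. Every labeling in the wall satisfies $x_i\in S\Leftrightarrow x_j\in S'$. By (∗) the wall is the convex hull of these labelings. $\square$

*Proof of theorem 1(b).* Apply propositions 1 and 2 with $\alpha=1$. Suppose $T$ is covered by convex hulls of its own vertices, on each of which $\hat\phi$ is affine. Then convexity gives $h\le\hat\phi$, and so $h=\hat\phi$ on $T$.

The points with a given subdifferential $Z$ form an open subset of an affine subspace orthogonal to $Z$. If no nonzero vector parallel to $Z$ is supported on one node, then this subspace projects onto the affine hull of each factor $\Delta$. In that case some point $\mu\in O^L$ has subdifferential $Z$.

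*Condition (T1).* Suppose a one-dimensional subdifferential has direction $(n_1,\dots,n_L)$ with three nonzero components, say the first three. Choose $\mu\in O^L$ with this subdifferential, and tangent vectors $v_l$ with $\langle n_l,v_l\rangle=1$ for $l\le3$. For small $\eta>0$ put

$$T_l=\{\mu_l+\eta(z_l-\tfrac13)v_l:\ 0\le z_l\le1\}\quad(l\le3),$$

and let $T_l=\{\mu_l\}$ for the other nodes.

On $T$, the function $\hat\phi$ is affine plus a positive multiple of $\max(0,z_1+z_2+z_3-1)$. Both its pieces are convex hulls of vertices of the cube, so $h=\hat\phi$. But (8) is locally affine outside finitely many planes, each of which involves at most two of the $z_l$. This is a contradiction.

*Condition (T2).* Suppose a polygon $Z$ involves only nodes $i,j$ and is not centrally symmetric. It has at least three edge directions. By lemma 5 they have the form $n_r=(A_r,-B_r)$, where $A_r,B_r$ are indicator functions of proper nonempty label sets, modulo constants.

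Write $n_3=t_1n_1+t_2n_2$ with $t_1t_2\ne0$. Then $t_1A_1+t_2A_2$ takes exactly two values, and they differ by 1. There are two mutually exclusive cases:

- $A_1,A_2$ are independent. Then $(A_1,A_2)$ takes at least three values in $\{0,1\}^2$. This forces $|t_1|=|t_2|=1$ and determines the sign of $t_1t_2$.
- $A_2=\pm A_1$. Then $|t_1\pm t_2|=1$, which is incompatible with $|t_1|=|t_2|=1$.

The same holds for $B_1,B_2$. If both pairs were dependent, the two signs would be opposite because $n_2\ne\pm n_1$, and this would give $t_1t_2=0$. So both pairs are independent, and $n_3$ is determined up to sign. Thus there are exactly three directions. After complementing sets we may assume $n_1+n_2+n_3=0$.

We can again choose $\mu\in O^L$ with subdifferential $Z$. Pick tangent vectors with $\langle A_r,v_s\rangle=\langle B_r,v'_s\rangle=[r=s]-1/3$ for $r,s\le3$. Put

$$T_i=\mu_i+\eta\operatorname{conv}\{v_1,v_2,v_3\},\qquad T_j=\mu_j+\eta\operatorname{conv}\{v'_1,v'_2,v'_3\},$$

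and fix the other nodes. In barycentric coordinates $p,p'$ we have $\hat\phi=\text{affine}+g(p-p')$, where $g$ is the support function of an affinely isomorphic copy of $Z$.

The function $g$ is linear on each closed region defined by the signs of the three differences $p_r-p'_r$. Couple $p$ and $p'$ by putting mass $\min(p_r,p'_r)$ on $(r,r)$ and matching the remainders arbitrarily. This expresses $(p,p')$ as a convex combination of vertices of $T$ in the same region. Hence $h=\hat\phi$.

Choose an interior point with $p=p'$ at which no nonconstant $\xi_{rl}$ equals a constant one. Near this point, every term of (8) is affine plus a multiple of the absolute value of a linear form in the displacement. So $g$ is linear plus even. This means that $Z$ is centrally symmetric, a contradiction. $\square$

### 3.5 Constructing the submodular relaxation

Let $\mathcal A$ be the lattice of binary vectors $(y_S)$, indexed by the proper nonempty label sets, such that $y_S\le y_{S'}$ whenever $S\subseteq S'$. An element of $\mathcal A^L$ has one coordinate $y_a$ for each bit. A *tie* is a set of at least two bits at distinct nodes.

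**Proposition 3.** *For a tame potential there are rational numbers $\gamma_R$, indexed by ties, such that*

$$\hat\phi(\mu)=\text{affine}(\mu)+\frac12\sum_R\gamma_R\min_{a\in R}\mu[a], \tag{9}$$

*and the polynomial $G(y)=\frac12\sum_R\gamma_R\prod_{a\in R}y_a$ is submodular on $\mathcal A^L$.*

*Proof. Step 1: local coefficients.* For a tie $R$, let $H_R$ be the affine subspace on which all $\mu[a]$, $a\in R$, have a common value $t$. A point of $H_R$ is *regular* if it is interior to $\Delta^L$ and lies on no hyperplane of $\mathcal H$ other than the $H_{ab}$ with $a,b\in R$. No other hyperplane of $\mathcal H$ contains $H_R$, so generic interior points are regular.

By lemma 5, near a regular point $\hat\phi$ is affine for each ordering of the numbers $\mu[a]$, $a\in R$. Up to an affine function it is therefore the Lovász extension of a set function on $R$. Möbius inversion gives a unique local expansion

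$$\hat\phi=\text{affine}+\sum_{R'\subseteq R,\ |R'|\ge2}\text{const}_{R'}\cdot\min_{a\in R'}\mu[a].$$

Let $\kappa_R(\mu)$ be the coefficient of $R$ itself. Convexity gives $\kappa_{ab}\le0$.

The expansion has two direct consequences. First, when a point of $H_R$ crosses a regular point of $H_{R\cup\{q\}}$, the value of $\kappa_R$ jumps by $\pm\kappa_{R\cup\{q\}}$. Second, for any $a,b\in R$,

$$\kappa_R(\mu)=\sum_{Q\subseteq R\setminus\{a,b\}}(-1)^{|R|-2-|Q|}\,\kappa_{ab}(\mu^Q). \tag{10}$$

Here $\mu^Q$ is a regular point of $H_{ab}$ near $\mu$ at which the bits in $Q$ exceed $\mu^Q[a]$ and the other bits of $R\setminus\{a,b\}$ are below it.

*Step 2: where $\kappa_{ab}$ can change.* Let $X$ be the intersection of $H_{ab}$ with another hyperplane of $\mathcal H$. The subdifferential $Z$ at a generic interior point of $X$ is parallel to the two-dimensional normal space of $X$.

If $Z$ is centrally symmetric, it is a sum of segments. Then $\hat\phi$ is locally affine plus a sum of absolute values, and $\kappa_{ab}$ does not change across $X$.

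Otherwise $Z$ has at least three edge directions, and by (T2) it involves a third node. Let $n$ be the normal of $H_{ab}$, and let $n',n''$ be two edge directions other than $n$. Then $n'$ involves a third node. The vector $n''$ is a combination of $n$ and $n'$ with nonzero coefficients, yet it involves only two nodes. So $n$ and $n'$ share a node at which their components are proportional. The two bits at this node are equal or complementary, and hence $X=H_{abq}$ for some bit $q$.

Let $N(ab)$ be the set of bits $q$ with $\kappa_{abq}\not\equiv0$. Joining regular points by generic segments shows that $\kappa_{ab}$ depends only on the indicators $[\mu[q]>t]$, $q\in N(ab)$. By (10), for any $a,b\in R$ the function $\kappa_R$ depends only on those indicators with $q\in N(ab)\setminus R$.

*Step 3: the bits of $N(ab)$ at any one node are nested.* Let $q\in N(ab)$. Take a maximal tie $R\supseteq\{a,b,q\}$ with $\kappa_R\not\equiv0$. We first show that $\kappa_R$ is constant on each of the two halves $t<1/2$ and $t>1/2$ of $H_R$.

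Move along a generic segment in one half. Complements of bits of $R$ never take the value $t$ there. Any other bit outside $R$ can be varied by changing only its own node while keeping $t$ fixed. So at each crossing, the bits passing through $t$ belong to a single node. If this node carries a bit of $R$, apply step 2 with a pair containing that bit: $\kappa_R$ does not change. If it is a new node, the jump is zero by maximality.

Thus $\kappa_R\ne0$ at all regular points of one half. By (10), each such point is a limit of points of walls in $H_{ab}$, and likewise of walls in $H_{aq}$. Walls are closed. So every $\mu\in\Delta^L$ at which all bits of $R$ equal $1/2$ lies in a wall contained in $H_{aq}$. By (∗), the bits $a$ and $q$ agree on all labelings in the support of an optimal distribution for such a $\mu$.

Now suppose $q,q'\in N(ab)$ are bits at one node with incomparable sets $S,S'$. Let $R,R'$ be the corresponding maximal ties. At each node, $R\cup R'$ has at most two bits. Any two proper nonempty label sets separate a common pair of labels. Choose such a pair at every node, and at the node of $q,q'$ choose one label from $S\setminus S'$ and one from $S'\setminus S$.

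Let $\mu$ be uniform on these pairs. All bits of $R\cup R'$ equal $1/2$, so in an optimal distribution both $q$ and $q'$ agree with $a$. By construction they always disagree with each other. This contradiction proves the claim.

*Step 4: global coefficients.* By step 3, at each node the indicators $[\mu[q]>t]$, $q\in N(ab)$, form a monotone pattern along a chain of sets. Every monotone pattern is realized by taking the distribution of that node close to a suitable label. This can be done independently at different nodes. Hence there is a unique expansion

$$\kappa_{ab}(\mu)=\sum_{R\supseteq\{a,b\}}\gamma^{ab}_R\prod_{q\in R\setminus\{a,b\}}[\mu[q]>t], \tag{11}$$

where $R$ runs over ties and $\gamma_R^{ab}=0$ unless $R\setminus\{a,b\}\subseteq N(ab)$. Substituting into (10) gives

$$\kappa_R(\mu)=\sum_{R'\supseteq R}\gamma^{ab}_{R'}\prod_{q\in R'\setminus R}[\mu[q]>t].$$

For fixed $t\ne1/2$ in $(0,1)$, the constant 1 and the indicators $[\mu_l(S)>t]$ at one node are linearly independent, since the indicators jump across distinct hyperplanes. Their products over different nodes are therefore independent as well. So the constant term $\gamma_R^{ab}$ does not depend on the pair $a,b\in R$. Call it $\gamma_R$. It is rational because the affine pieces of $\hat\phi$ are.

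*Step 5: the two properties.* Near a regular point of $H_{ab}=H_{\bar a\bar b}$, the sum in (9), with its factor $1/2$, is affine plus

$$\tfrac12\kappa_{ab}\min(\mu[a],\mu[b])+\tfrac12\kappa_{\bar a\bar b}\min(\mu[\bar a],\mu[\bar b]).$$

The two minima differ by an affine function, so $\kappa_{\bar a\bar b}=\kappa_{ab}$. Thus this sum and $\hat\phi$ have the same gradient jump across every hyperplane of $\mathcal H$. Their difference is affine, which proves (9).

For submodularity it suffices to check the second differences of $G$ on the elementary squares of $\mathcal A^L$. For two bits at the same node they vanish. For bits $a,b$ at different nodes, the second difference at $y$ is

$$\frac12\sum_{R\supseteq\{a,b\}}\gamma_R\prod_{q\in R\setminus\{a,b\}}y_q.$$

The restriction of $y$ to $N(ab)$ is a monotone pattern at each node, so it is realized by a regular point $\mu\in H_{ab}$. By (11) the second difference equals $\kappa_{ab}(\mu)/2\le0$. $\square$

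For pairwise potentials, (9) decomposes $\hat\phi$ into functions with a single wall each. The connection between such split decompositions and zonotopal faces is studied by Herrmann and Joswig [15].

*Proof of theorem 1(a).* Take one subproblem with $\mathcal Y=\mathcal A$, encoding $e(k)_S=[k\in S]$, unary functions $U=\{\pm y_S\}$, and all shares equal to 1. Let $F_\phi$ be $G$ plus the affine part of (9), written in the singleton coordinates. Then $F_\phi\circ e=\phi$.

The oracle minimizes a submodular function over a sublattice of the Boolean cube, which takes polynomial time [16]. In the pairwise case $G$ is quadratic with nonpositive coefficients, so this is a min-cut problem. The constraints defining $\mathcal A$ become infinite arcs.

By LP duality, $\max D$ is the minimum over $\mu$ of $\sum_i\langle\theta_i,\mu_i\rangle$ plus the convex envelope of $\sum_cw_cF_{\phi_c}$ at the point $y_{iS}=\mu_i(S)$. The envelope of a submodular function is its Lovász extension [17], which replaces each product of coordinates by their minimum. By (9) the result is $\mathrm{LP}(E)$. $\square$

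## 4 Special cases

### 4.1 Permuted $\mathcal P^n$ Potts

**Lemma 6.** *Every restriction of a tame potential to two labels per node is submodular for some ordering of each pair of labels.*

*Proof.* Let $z\in[0,1]^L$ parametrize the corresponding face of $\Delta^L$. By (9), the walls of the restriction lie in hyperplanes $z_i=z_j$ or $z_i+z_j=1$. These all pass through the center of the cube, so every cell contains the center.

By (∗), some labeling lies in all cells. Order the pairs so that it is $z=0$. Then no wall lies in a hyperplane $z_i+z_j=1$, so the envelope is the Lovász extension. Since it is convex, the restriction is submodular [17]. $\square$

Let $\phi$ be negative on a set $\mathcal D$ of patterns and zero elsewhere. Following [3], it is *permuted $\mathcal P^n$ Potts* if any two patterns differ at every node.

**Theorem 2.** *Assume P ≠ NP, and suppose any two patterns in $\mathcal D$ differ in at least three nodes. A compact tractable scheme attaining the LP bound for $\Gamma=\{\phi\}$ exists if and only if $\phi$ is permuted $\mathcal P^n$ Potts.*

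*Proof.* For permuted $\mathcal P^n$ Potts potentials, SMR attains the LP bound [3, theorem 2].

Conversely, let patterns $\boldsymbol d,\boldsymbol d'$ agree at node $i$ and differ at node $j$. Take a restriction to two labels per node that contains both. The square through $\boldsymbol d$ in coordinates $i,j$ contains no other pattern. Submodularity on this square requires $d_i$ and $d_j$ to be both upper labels or both lower labels.

The same is required of $d'_i$ and $d'_j$. This is impossible, since $d_i=d'_i$ and $d_j\ne d'_j$. By lemma 6 the potential is not tame, and theorem 1(b) applies. $\square$

### 4.2 Metric potentials

Let $\Gamma=\{d\}$ for a rational metric $d$ on $\mathcal K$. Then $\hat d(\mu,\mu')=\|\mu-\mu'\|_d$ is the earth mover's distance, and $\|\cdot\|_d$ is a norm on the vectors with zero sum. Let $c_1(d)$ be the infimum of the distortions of linear embeddings of this normed space into finite-dimensional $\ell_1$ spaces.

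**Theorem 3.** *For every $\alpha>c_1(d)$ there is a compact scheme with factor $\alpha$ and a single min-cut subproblem. If P ≠ NP, then no compact tractable scheme has factor $\alpha<c_1(d)$.*

*Proof.* For the first claim, take $\alpha'<\alpha$ and linear forms $\ell_r$ with

$$\|z\|_d/\alpha'\le\sum_r|\ell_r(z)|\le\|z\|_d.$$

View each $\ell_r$ as a function on labels modulo constants. Write it as a nonnegative combination of the indicators of its upper level sets. This gives a norm $N(z)=\sum_S\beta_S|z(S)|$ that is at least $\sum_r|\ell_r(z)|$, with equality on differences of two point masses. After rounding the $\beta_S$ slightly down to rationals, we still have $N\ge\|\cdot\|_d/\alpha$.

Use the states, encoding and unary functions from section 3.5, with $F(y,y')=\sum_S\beta_S|y_S-y'_S|$. This is a cut function and $F\circ e\le d$. The resulting bound is the LP with $\hat d(\mu,\mu')$ replaced by $N(\mu-\mu')$. So the scheme has factor $\alpha$.

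For the second claim we differentiate, as in the linearization argument of [18]. Let a compact tractable scheme have factor $\alpha$. Apply propositions 1 and 2 with $T_1=T_2=(1-\eta)\mu+\eta\Delta$, where $\mu\in O$ and $\eta$ is small. At the vertices $h\le\eta d$. So in barycentric coordinates

$$\|p-p'\|_d/\alpha\le h(p,p')/\eta\le\|p-p'\|_d.$$

Fix an interior point $p$. By (8), for small $z$ we have

$$h(p+z,p)/\eta=\ell_0(z)+\sum_r\beta_r|\ell_r(z)|,$$

where the linear forms in the sum are pairwise non-proportional. Convexity gives $\beta_r\ge0$. Averaging over $z$ and $-z$ removes $\ell_0$ and yields a linear embedding into $\ell_1$ with distortion at most $\alpha$. Hence $\alpha\ge c_1(d)$. $\square$

Known results on this norm give two consequences, both under P ≠ NP.

First, the norm embeds isometrically into $L_1$ only when $d$ is a tree metric [19]. The truncated linear potential $\min(|k-k'|,M)$ with integer $2\le M\le K-2$ violates the four-point condition on the labels $1,2,M+1,M+2$. So no compact tractable scheme attains the LP bound for it.

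Second, $c_1(d)=\Theta(\log K)$ for the $\ell_1$ distance on a square grid of $K$ labels [20, theorem 1.1]. For such two-dimensional displacement labels, the best factor of a compact tractable scheme is $\Theta(\log K)$.

## 5 Conclusion

We have classified the finite families of potentials whose LP bound is attained by a compact tractable scheme, assuming P ≠ NP. Whenever such a scheme exists, a single submodular subproblem suffices. Neither other tractable oracles nor decompositions of the hypergraph enlarge the class. For metric potentials, min-cut oracles are also optimal for approximation.

The lower bound uses dense hypergraphs, as it must, since CWD is already compact on sparse ones. It does not cover decompositions that depend on the weights, state sets that grow with the model, or lifted potentials with infinite values. We have not determined the exact number of multipliers needed for potentials that are not tame, or the best approximation for non-metric potentials.

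## Appendix. Hard instances inside dense subproblems

*Proof of lemma 1.* We adapt the elimination of constants from [10, 13] so that degrees stay bounded.

First we show that every $\pi\in\Pi$ preserves the values of $F^*$ and of all functions in $U^*$. Let $\tau$ be one of these functions applied to a tuple of variables of $I_0$. For small rational $\eta>0$, all optima of $I=I_0+\eta\tau$ lie in $\Pi$. Let $\pi_0$ be one of them.

The identity is optimal for the instance $y\mapsto I(y\circ\pi_0)$, so every $\pi\in\Pi$ is optimal for it. Hence the $|\Pi|$ distinct assignments $\pi\circ\pi_0$ are optimal for $I$. They exhaust $\Pi$, so $\tau$ is constant on $\Pi$, as required.

Given a graph of degree at most three, place the function $g$ from (H) on each edge and a large multiple of $u$ on each vertex. The optimum determines the maximum cut. Expanding $g$ and $u$ gives a problem of bounded degree in which some arguments are fixed to constants.

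To remove the constants, build a sequence $J_1,J_2,\dots$ of copies of $I_0$. Obtain each copy from the previous one by replacing a single variable with a new one, cycling through $\mathcal Y_0$. Every variable then belongs to at most $|\mathcal Y_0|$ copies. If the $r$-th occurrence of a constant has value $a$, replace it by variable $a$ of $J_r$. Degrees remain bounded.

Give the copies a weight large enough to force all of them to be optimal. Their assignments are bijections, and consecutive ones agree on all variables but one. So they all equal the same $\pi\in\Pi$. Since $\pi$ preserves all functions, the optimum differs from the previous one by a known additive constant. $\square$

*Proof of lemma 2.* We use dependent random choice, as in [21], and induct on $L$. For $L=1$ take $\delta=1/2$.

For $L>1$, let $\delta'\le1/2$ be the constant for $L-1$. Put $m=2LB+2$ and $\delta=\delta'/(2m)$. Choose $m$ independent uniform nodes in the last part. Let $H'$ consist of the $(L-1)$-tuples that form a hyperedge with each chosen node. By Jensen's inequality, the expected density of $H'$ is at least $N^{-\delta m}=N^{-\delta'/2}$.

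Call a sequence of $B$ tuples *bad* if fewer than $\sqrt N$ nodes complete all of them to hyperedges. The expected number of bad sequences inside $H'$ is at most $N^{LB}N^{-m/2}=1/N$.

So for large $N$, some choice makes the density minus the number of bad sequences at least $N^{-\delta'}$. The density is at most 1, so this choice has no bad sequences. Exhaustive search finds it in polynomial time.

Delete the last part from the hypergraph to be embedded, and embed the remaining tuples into $H'$ by induction. Every deleted node lies in at most $B$ hyperedges, so it has at least $\sqrt N$ valid positions. These nodes can be placed one at a time at distinct positions. $\square$
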